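\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\usepackage{booktabs}
\usepackage{float}
\usepackage{hyperref}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{\textbf{Entry deterrence and antibiotic dissipation when a Bertrand entrant can wait}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mazzoleni and Virk (2025) show that an antibiotic monopolist facing one period of Bertrand competition deters entry by conserving its drug. We ask what happens if the entrant need not sell at once. In our model, patients arrive one at a time after entry and resistance keeps accumulating. In a duopoly without discounting or cross-sensitivity, the entrant's Markov equilibrium profit never rises with the incumbent's earlier sales. Conservation then cannot deter entry, and the threat of entry never lowers pre-entry output. For linear resistance we solve the undiscounted game exactly, obtaining the unique equilibrium profits for two drugs and an explicit equilibrium for any number. In that equilibrium the best drug is held in reserve while the others wear out.
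\end{abstract}

\end{frontmatter}

\section{Introduction}

Every course of an antibiotic uses up some of its effectiveness and, through cross-resistance, some of the effectiveness of other drugs. A patent-holder who expects to lose its market has little reason to protect this resource. It is therefore natural to fear that the prospect of competition speeds up resistance.

Recent work identifies a force in the other direction: a well-preserved drug is a barrier to entry. With Cournot competition after entry, \citet{JiaMa2026} find that an incumbent may deter a superior drug by restricting sales, and \citet{Mazzoleni2025} finds conservation or dissipation depending on cross-resistance and entry costs. \citet{MV2025}, henceforth MV, reach the sharpest conclusion. Under Bertrand competition the fresher drug takes the whole market, entry is blockaded or deterred at every positive entry cost, and deterrence always takes the form of conservation.

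In MV's model the entrant has one period in which to sell, so it must accept the effectiveness gap that the incumbent leaves it. With more time it could enter, hold its drug back, and let the incumbent's sales widen the gap. Can conservation deter such an entrant?

We replace MV's second period by a sequence of patients and, like MV, take the undiscounted case as the baseline. We obtain two results. First, MV's conclusion is reversed. For any two exhaustible drugs whose effectiveness never rises with use, the entrant's profit is nonincreasing in pre-entry output (Theorem~\ref{thm:wait}). Only dissipation can deter, and the threat of entry never lowers pre-entry output (Theorem~\ref{thm:output}). With discounting and identical patients, withholding $k$ courses costs the entrant at most $k$ periods of interest.

Second, we solve the undiscounted game exactly when resistance is linear, with own-resistance $\theta$ and cross-resistance $0<\phi<\theta$ (Theorem~\ref{thm:reserve}). The entrant's profit is a hump-shaped winner-take-all profit with its rising part flattened. In a large duopoly market, the new drug stays in reserve until the net effectiveness of the old one has fallen to $(\phi/\theta)^2$ times its own. The owner of a lightly used old drug earns more than the entrant (Proposition~\ref{prop:large}). The construction gives an equilibrium for any number of drugs.

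The method comes from work on sequential sales. \citet{Dudey1992} showed that a capacity-constrained Bertrand competitor may let its rival sell out first. Our backward induction adapts that of \citet{GS2001} for two-bidder sequential auctions. \citet{Rodriguez2009} finds that one bidder in a sequential multi-unit auction acts as a monopsonist on residual supply, and our entrant behaves analogously. The quantities $w$ and $P$ below correspond to the greedy utility and threshold price of \citet{ALV2020}, who also show that in general a bidder can earn less than its greedy utility. Those auctions allocate a fixed number of items. Here each sale lowers what later patients will pay for every drug, this ceiling binds, and the number of sales is endogenous. Our contributions are the solution of this game and its consequences for deterrence.

Section 2 contains the model and the proofs. Section 3 compares the results with MV's and states their limits.

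\section{Optimal deterrence when resistance accumulates after entry}

An incumbent ($I$) first sells $X\in\{0,\dots,\bar X\}$ courses and earns $\Pi_1(X)$, which may be any function. A potential entrant ($E$) observes $X$ and enters if its profit would exceed the entry cost $R\ge0$. Thereafter one patient arrives per period, without a final date, and firms discount by $\delta\in(0,1]$ per period.

The state $x$ lists the cumulative use of each drug, so the duopoly starts at $(X,0)$. A sale of drug $i$ moves the state to $x+\one_i$, and $|x|$ denotes total use. Marginal cost is $c$. A patient values one course of drug $i$ at $c+e_i(x)-\omega$, where $\omega\ge0$ is private and i.i.d.\ across patients. We call $e_i$ the drug's \emph{net effectiveness}. The \emph{linear model} uses MV's specification:
\begin{equation}
e_i(x)=a-\theta x_i-\phi\sum_{j\ne i}x_j,\qquad a>0,\quad \theta>\phi>0. \label{eq:linear}
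\end{equation}

\begin{assumption}\label{as:res}
Each $e_i$ is nonincreasing in every coordinate, and $e_i(x)\le0$ when $x_i$ is large enough.
\end{assumption}
Resistance may be nonlinear and the drugs may be asymmetric, but cross-sensitivity is excluded. A drug is \emph{viable} while $e_i(x)>0$ and is withdrawn afterwards. The number of sales is therefore bounded.

\begin{assumption}\label{as:dem}
Either $\delta=1$ and $\Pr(\omega=0)>0$, or $\delta<1$ and $\omega=0$ for all patients.
\end{assumption}
Without discounting, demand may have any shape provided that its highest valuation has positive probability. A uniform distribution on a finite grid $0,\beta,2\beta,\dots$ gives a discrete version of MV's linear demand. Under discounting we take patients to be identical.

In each period firms set prices $p_i$ simultaneously. Equivalently, they make \emph{offers} $s_i=e_i(x)-(p_i-c)$. The patient accepts a highest offer if it is at least $\omega$.

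\subsection{Monopoly Benchmark}

An unchallenged monopolist offers zero for as long as its drug is viable. It earns
\[
\pi^M(X)=\sum_{k\ge0}\delta^k\, e_I(X+k,0)^+,
\]
where $t^+=\max\{t,0\}$. Let $X_M^*$ be the least maximizer of $\Pi^M=\Pi_1+\pi^M$. \emph{Conservation} means $X<X_M^*$ and \emph{dissipation} means $X>X_M^*$.

\subsection{Post-Entry Bertrand Competition}

Let $V_i(x)$ be firm $i$'s continuation profit in the duopoly. When both drugs are viable, firm $i$ is indifferent between selling and letting its rival $j$ sell at the offer
\begin{equation}
b_i(x)=e_i(x)+\delta V_i(x+\one_i)-\delta V_i(x+\one_j). \label{eq:b}
\end{equation}
By an \emph{equilibrium} of the duopoly we mean a Markov perfect equilibrium in pure offers in which, at such states, no firm offers more than $b_i(x)$. The rule for breaking ties is part of the equilibrium. The restriction is the dynamic form of the usual Bertrand convention that the loser does not price below cost.

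Since the number of sales is bounded, a profile with nonnegative continuation profits is subgame perfect if no one-period deviation pays. A period without a sale leaves the state unchanged and benefits nobody. When $\delta=1$, it is thus enough to compare profits conditional on a sale.

\begin{lemma}\label{lem:duo}
The duopoly has an equilibrium, and all equilibria give the same profits. A withdrawn drug earns zero, and a viable drug earns
\begin{equation}
V_i(x)=e_i(x)-s(x)+\delta V_i(x+\one_i), \label{eq:V}
\end{equation}
where $s(x)=\min\{b_I(x),b_E(x)\}$ if both drugs are viable and $s(x)=0$ otherwise. At every state, $s(x)\ge0$ and
\begin{equation}
V_i(x)\ge\delta V_i(x+\one_j)\ge0\qquad(j\ne i). \label{eq:wait}
\end{equation}
\end{lemma}

\begin{proof}
Define $V$ by \eqref{eq:b} and \eqref{eq:V}, by induction on the largest number of sales still possible. If both drugs are viable, these equations give $V_i(x)=\delta V_i(x+\one_j)+(b_i-b_j)^+$. If only $i$ is viable, $V_i$ is a monopoly profit, which is nonincreasing in $x_j$. If $i$ is not viable, $V_i(x)=V_i(x+\one_j)=0$. This proves \eqref{eq:wait}, with nonnegativity following by induction.

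We next show by induction that $b_i(x)\ge0$ when both drugs are viable. This is clear if $i$ is not viable at $x+\one_j$. Otherwise \eqref{eq:V}, $s(x+\one_j)\ge0$, Assumption~\ref{as:res} and \eqref{eq:wait} give
\[
V_i(x+\one_j)\le e_i(x)+\delta V_i(x+\one_i+\one_j)\le e_i(x)+V_i(x+\one_i).
\]
Hence $b_i(x)\ge(1-\delta)e_i(x)\ge0$.

For existence, let each viable firm offer $s(x)$, with the sale going to a firm whose $b_i$ is highest. A higher offer yields less than $V_i(x)$ by \eqref{eq:V}. A lower one yields at most $V_i(x)$ by \eqref{eq:wait}.

For uniqueness, take any equilibrium and suppose that its profits equal $V$ at all later states. A lone viable firm offers zero. If both are viable, let $\bar s$ be the highest offer. If $\bar s<0$, nobody ever sells, and either firm gains by offering zero. If $0\le\bar s<s(x)$, a firm that is not sure to win gains by offering slightly more than $\bar s$. If $\bar s>s(x)$, the firm with the lower $b_i$ offers at most $s(x)$, and the other gains by lowering its offer slightly. So $\bar s=s(x)$. A firm with $b_i>s(x)$ must win for sure, since it would otherwise raise its offer. A firm with $b_i=s(x)$ is indifferent about winning. In both cases \eqref{eq:V} holds.
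\end{proof}

The inequality $s(x)\ge0$ says that an entrant who declines a sale does not stall the market. The incumbent makes the sale instead, and wears out its own drug.

\subsection{Entry Decision}

Write $\pi_E^*(X)=V_E(X,0)$ and $\pi_I^*(X)=V_I(X,0)$.

\subsubsection{Case 1: General resistance}

\begin{theorem}\label{thm:wait}
In the duopoly, under Assumptions~\ref{as:res} and~\ref{as:dem},
\[
\pi_E^*(X-k)\ge\delta^k\,\pi_E^*(X)\qquad(0\le k\le X).
\]
In particular, if $\delta=1$ and entry occurs at some output, then it occurs at every lower output.
\end{theorem}

\begin{proof}
Apply \eqref{eq:wait} to the entrant at the states $(X-k,0),\dots,(X-1,0)$.
\end{proof}

If entry is not blockaded at $X_M^*$, a cut of $k$ courses can thus deter it only when
\[
\delta^k\pi_E^*(X_M^*)\le R<\pi_E^*(X_M^*).
\]
This range is empty without discounting. In that case a firm that stays out would also stay out after any further sales by the incumbent, so nothing is lost by giving it only one chance to enter.

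\subsubsection{Case 2: Linear resistance}

We now compute profits in the linear model with $\delta=1$, allowing $n\ge2$ separately owned drugs. Put $\gamma=\theta-\phi$ and $v(N)=a-\phi N$, so that $e_i(x)=v(|x|)-\gamma x_i$. Call $v(|x|)-s_i$ firm $i$'s \emph{quote}. The lowest quote wins, and it eventually leads to a sale if it is at most $v(|x|)$. The seller's margin is its quote less $\gamma x_i$.

Fix a state $x$ and a least-used drug $d$, and let $y=x_d$. We call the other drugs \emph{rivals}. Suppose that $d$ waits until each rival has been used at least $k$ times, and then sells at quotes capped by $\gamma k$ and by what patients will pay. Its profit is
\begin{gather*}
G_x(k)=\sum_{z\ge y}\bigl(q(k,z)-\gamma z\bigr)^+,\\
\text{where}\quad q(k,z)=\min\{\gamma k,\;v(M(k)+z)\},\qquad M(k)=\sum_{j\ne d}\max\{x_j,k\}.
\end{gather*}
Let $w(x)$ be the maximum of $G_x$ over integers $k\ge0$. Call its least maximizer $\ell(x)$ the \emph{target}, and put $q^*(x)=q(\ell(x),y)$. None of these depends on which least-used drug is called $d$. Since $G_x(k)=0$ for $k\le y$, we have $\ell(x)>y$ if $w(x)>0$, and $\ell(x)=0$ otherwise.

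If $G_x$ had a second peak, a rival might sell at a loss in order to make $d$ wait again. The next lemma excludes this.

\begin{lemma}\label{lem:peak}
$G_x(k)$ is strictly increasing for $y\le k\le\ell(x)$ and nonincreasing for $k\ge\ell(x)$.
\end{lemma}

\begin{proof}
Let $\Delta(k)=G_x(k+1)-G_x(k)$. It suffices to show, for $k\ge y$, that $\Delta(k+1)>0$ implies $\Delta(k)>0$. Define
\[
S(t)=\#\{z\ge0:\gamma z<t\},\qquad D(t)=\#\{N\ge0:v(N)>t\}.
\]
The number of $z\ge y$ with $\gamma z<t<v(M+z)$ is $h(t,M)=(\min\{S(t),D(t)-M\}-y)^+$. Hence $G_x(k)=\int_0^{\gamma k}h(t,M(k))\,dt$, and $\Delta(k)=B(k)-C(k)$ with
\[
B(k)=\int_{\gamma k}^{\gamma(k+1)}h(t,M(k+1))\,dt,\qquad C(k)=\sum_{M=M(k)}^{M(k+1)-1}\lambda(k,M).
\]
Here $\lambda(k,M)$ is the measure of $\{t\in(0,\gamma k):y<D(t)-M\le S(t)\}$.

Suppose $\Delta(k+1)>0$. Then $B(k+1)>0$, so $D(t)-M>y$ whenever $t\le\gamma(k+1)$ and $M\le M(k+2)$. On this range the first inequality in the definition of $\lambda$ is redundant, and $\lambda$ is nondecreasing in both arguments. Since $M(\cdot)$ is convex, $C(k)$ has no more terms than $C(k+1)$. Therefore $C(k)\le C(k+1)$.

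If $C(k)=0$, then $\Delta(k)=B(k)>0$, because $S(t)=k+1>y$ on the range of integration. If $C(k)>0$, then $D(t)-M\le S(t)$ for some $t<\gamma k$ and $M<M(k+1)$, and hence for all larger $t$ and $M$. The integrand in both $B(k)$ and $B(k+1)$ is then $(D(t)-M-y)^+$, which is nonincreasing in $t$ and $M$. So $B(k)\ge B(k+1)$ and $\Delta(k)\ge\Delta(k+1)>0$.
\end{proof}

When $d$ is the only least-used drug, let $m=\min_{j\ne d}x_j$ and $x'=x+\one_d$, and define
\[
P(x)=\gamma y+w(x)-w(x').
\]
This quote just compensates $d$ for the fall in $w$ caused by its own sale.

\begin{lemma}\label{lem:facts}
Let $j\ne d$. In (c) and (d), assume that $w(x)>0$ and that $d$ is the only least-used drug.
\begin{enumerate}
\item[(a)] $w(x+\one_j)\le w(x)$. If $x_j<\ell(x)$, a sale of $j$ leaves $w$, $\ell$ and $q^*$ unchanged. If $x_j\ge\ell(x)$, then $\ell(x+\one_j)\le x_j+1$.
\item[(b)] If $w(x)>0$, then $\gamma(\ell(x)-1)<q^*(x)\le\min\{\gamma\ell(x),v(|x|)\}$. In particular, every drug below the target is viable.
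\item[(c)] $P(x)\le q^*(x)$ and $\ell(x')\le\ell(x)$. If $w(x')>0$, then $q^*(x')\le P(x)$.
\item[(d)] If $m<\ell(x)$, then $P(x)>\gamma m$, and $P(x+\one_j)\ge P(x)$ whenever $x_j<\ell(x)$. If $m\ge\ell(x)$, then $P(x)=\min\{\gamma m,v(|x|)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ell(x)$ and $\ell'=\ell(x')$.

(a) A sale of $j$ leaves $M(k)$ and $G_x(k)$ unchanged for $k>x_j$, and weakly lowers $G_x(k)$ for $k\le x_j$. This gives the first two claims. If $x_j\ge\ell$, Lemma~\ref{lem:peak} shows that $G_{x+\one_j}$ is nonincreasing from $x_j+1$ on, which gives the third.

(b) If $v(M(\ell)+y)\le\gamma(\ell-1)$, then $q(\ell,z)\le q(\ell-1,z)$ for all $z\ge y$. This contradicts the choice of $\ell$ as the least maximizer. The upper bound holds because $M(\ell)+y\ge|x|$.

(c) Drug $d$ is still least used at $x'$, and
\begin{equation}
G_x(k)=G_{x'}(k)+\bigl(q(k,y)-\gamma y\bigr)^+. \label{eq:split}
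\end{equation}
Taking $k=\ell$ gives $P(x)\le q^*(x)$. If $w(x')>0$, taking $k=\ell'$ gives $P(x)\ge q(\ell',y)\ge q^*(x')$. Then (b) yields $\gamma(\ell'-1)<\gamma\ell$, so $\ell'\le\ell$. If $w(x')=0$, then $\ell'=0$.

(d) Both $G_x$ and $G_{x'}$ are nondecreasing for $k\le m$, where $M$ is constant. If $m\ge\ell$, then $m$ maximizes both, and \eqref{eq:split} gives $P(x)=q(m,y)=\min\{\gamma m,v(|x|)\}$.

Now let $m<\ell$. Then $k=\max\{m,\ell'\}\le\ell$ maximizes $G_{x'}$, so \eqref{eq:split} gives
\[
P(x)\ge q(k,y)+w(x)-G_x(k).
\]
By (b), $v(M(k)+y)>\gamma(\ell-1)\ge\gamma m$. If $k>m$, it follows that $q(k,y)>\gamma m$. If $k=m$, then $q(k,y)=\gamma m$ and $w(x)>G_x(k)$. In both cases $P(x)>\gamma m$. Finally, if $x_j<\ell$, then (a) gives $w(x+\one_j)=w(x)$ and $w(x'+\one_j)\le w(x')$, so $P(x+\one_j)\ge P(x)$.
\end{proof}

\begin{theorem}\label{thm:reserve}
In the linear model with $\delta=1$, the following strategies form a Markov perfect equilibrium, which uses a public lottery if $n\ge3$. If $w(x)=0$, viable firms price at marginal cost. If $w(x)>0$, there are three cases.
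\begin{enumerate}
\item (Contest) Several drugs are least used. Their owners all name the quote $Q(x)$ that leaves the seller a total profit of $w(x)$. The seller is drawn uniformly from among them.
\item (Reserve) Only $d$ is least used, and $m<\ell(x)$. A rival with use $m$ is drawn uniformly. It and $d$ quote $P(x)$, and the rival sells.
\item (Takeover) Only $d$ is least used, and $m\ge\ell(x)$. Viable rivals price at marginal cost, and $d$ sells at the quote $P(x)$.
\end{enumerate}
Other firms make unacceptable offers. Every least-used drug earns $w(x)$. If $n=2$, all equilibria give both firms the same profits as this one.
\end{theorem}

\begin{proof}
A viable drug that is the only least-used one has $G_x(y+1)>0$. So if $w(x)=0$ and a sale is possible, at least two viable drugs share the least use. By Lemma~\ref{lem:facts}(a), $w$ remains zero whoever sells. All continuation profits are then zero, and marginal-cost pricing is an equilibrium. Assume from now on that $w(x)>0$.

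\textit{Step 1: Profits.} By Lemma~\ref{lem:facts}(a), $w$, $\ell$ and $q^*$ stay constant during the contest and reserve phases. A contest ends when one least-used drug $d$ is left. The reserve phase then runs in rounds $z<\ell$. Round $z$ starts with each rival $j$ at $\max\{x_j,z\}$, and the rivals at level $z$ sell once each in uniformly random order. By Lemma~\ref{lem:facts}(b)--(d), these sellers are viable, and the quotes are nondecreasing over time, greater than $\gamma z$, and at most $q^*\le\gamma\ell$.

The takeover follows. The target does not rise during it, so it lasts until $w=0$. Its margins $w(x)-w(x')$ add up to the initial value of $w$. The seller in a contest does not sell again in that contest, and by symmetry its continuation profit does not depend on its identity. So $Q(x)$ is well defined, and every least-used drug earns $w(x)$. Any other firm $j$ earns only its margins in rounds $x_j,\dots,\ell-1$, and earns nothing if $x_j\ge\ell$.

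\textit{Step 2: Rivals do not want $d$ to sell early.} Let $H(t,k)=\sum_{z\ge k}(t-\gamma z)^+$. Take a reserve state $x$ and a rival $j$. For every outcome of the lotteries,
\begin{equation}
\text{profit of $j$ from $x$}\;\ge\;H(P(x),x_j)\;\ge\;V_j(x'). \label{eq:key}
\end{equation}
The first inequality holds because $j$ sells in each round $z=x_j,\dots,\ell-1$ at a quote of at least $\max\{P(x),\gamma z\}$, while $P(x)\le\gamma\ell$. The second is trivial if $w(x')=0$. Otherwise,
\begin{equation}
V_j(x')\le H(q^*(x'),x_j). \label{eq:upper}
\end{equation}
This follows from the formula for $G_{x'}$ if $j$ is least used at $x'$, and from Step 1 if it is not. Since $q^*(x')\le P(x)$, we obtain \eqref{eq:key}.

Now let a contest at $x$ end in the state $\tilde x$, with $j$ the seller at $x$ and $d$ the drug left over. Then $V_j(\tilde x)\ge V_j(\tilde x+\one_d)=w(\tilde x+\one_d)$. The inequality follows from \eqref{eq:key} if $\tilde x$ is a reserve state, and is an equality if it is a takeover state. Hence
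\[
Q(x)=\gamma y+w(x)-V_j(\tilde x)\le P(\tilde x).
\]
So $Q(x)$ is at most $q^*$ and at most every later reserve quote. In particular, all prescribed winning quotes are acceptable.

\textit{Step 3: Deviations.} A firm that is sure to sell cannot gain by lowering its quote. In a contest, a least-used firm earns $w(x)$ if it loses and less if it undercuts. In a reserve state the same holds for $d$, by the definition of $P(x)$. If the selected rival raises its quote, $d$ sells, and \eqref{eq:key} shows that the rival does not gain.

Suppose that any other firm $j$ takes the sale in a contest or reserve state. If $x_j\ge\ell$, its margin is at most zero. By Lemma~\ref{lem:facts}(a) it remains at or above the target, so it earns nothing later. If $x_j<\ell$, it sells now a course that it would have sold in round $x_j$ at a weakly higher quote. The target and the starting states of the rounds $z>x_j$ are unchanged, up to labels. So its other expected margins are unchanged, and it does not gain.

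In a takeover state every rival is at or above the target, and again cannot gain by selling. If $d$ raises its quote, either nobody sells or some rival $j$ does, which leaves $d$ with $w(x+\one_j)\le w(x)$.

For $n=2$, each losing firm is indifferent about winning at its quote, and each winner weakly prefers to win. No offer exceeds $b_i$, so Lemma~\ref{lem:duo} gives the last claim.
\end{proof}

Let $g=G_0$ and $\hat X=\ell(0)$, where $0$ is the state with no use. In the duopoly,
\[
g(X)=\sum_{z\ge0}\bigl(\min\{\gamma(X-z),\;a-\phi X-\theta z\}\bigr)^+
\]
is what the entrant would earn by taking the market at once from an incumbent that prices at cost. It is the counterpart of MV's entrant profit, and like that profit it is hump-shaped. Theorem~\ref{thm:reserve} and Lemma~\ref{lem:peak} give
\begin{equation}
\pi_E^*(X)=\max_{k\ge X}g(k)=g\bigl(\max\{X,\hat X\}\bigr). \label{eq:iron}
\end{equation}
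The rising part of the hump, on which deterrence by conservation depends, is flattened. The next result locates the peak when the drugs can treat many patients.

\begin{proposition}\label{prop:large}
In the linear model with $\delta=1$, let an unused drug face $n-1$ incumbents with uses $1\le X_j\le\hat X$. Put $\psi=(n-1)\phi$ and $\Lambda=(\gamma+\psi)(\theta+\psi)+\phi\psi$.
\begin{enumerate}
\item In the equilibrium of Theorem~\ref{thm:reserve}, the entrant earns $g(\hat X)$ whatever the $X_j$. It sells nothing until every incumbent's use has reached $\hat X$.
\item In that equilibrium, as $a\to\infty$ with $\theta$, $\phi$ and $n$ fixed,
\[
\hat X=\frac{(\theta+\psi)a}{\Lambda}+O(1),\qquad g(\hat X)=\frac{\gamma a^2}{2\Lambda}+O(a),
\]
and incumbent $j$ earns $\gamma(\hat X-X_j)^2/2+O(a)$. At the entrant's first sale, the ratio $e_j/e_E$ tends to $\phi\psi/[\theta(\gamma+\psi)]$.
\item For $n=2$ there is a constant $K=K(\theta,\phi)$ with the following property. If $a$ is large and $X>K$, then in every equilibrium the entrant sells at most $K$ courses before the incumbent's use reaches $\hat X-K$.
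\end{enumerate}
\end{proposition}

\begin{proof}
Part 1 follows from Theorem~\ref{thm:reserve} and Lemma~\ref{lem:facts}(a).

For part 2, let $u=a-(\gamma+\psi)k$ and $r=a-\psi k$. These are the net effectiveness of an incumbent and of the unused drug when all incumbents are at level $k$. Where $0<u/\phi<r/\theta$, the $z$th term of $g(k)$ is $\gamma(k-z)$ for $z\le u/\phi$ and $(r-\theta z)^+$ for larger $z$. Summing, and counting the terms of each kind, gives
\[
g(k)=\frac{r^2}{2\theta}-\frac{u^2}{2\phi}+O(a),\qquad
g(k+1)-g(k)=\frac{\gamma u}{\phi}-\psi\Bigl(\frac r\theta-\frac u\phi\Bigr)+O(1).
\]
Using $\theta(\gamma+\psi)^2-\phi\psi^2=\gamma\Lambda$, the leading term of the difference is linear in $k$, with slope $-\gamma\Lambda/(\theta\phi)$, and vanishes at $k=(\theta+\psi)a/\Lambda$. At that point $u/\phi=\psi a/\Lambda$ and $r/\theta=(\gamma+\psi)a/\Lambda$, so the required inequalities hold with slack of order $a$. Lemma~\ref{lem:peak} now gives $\hat X$. Substitution gives $g(\hat X)$ and the ratio $u/r$.

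Write $\hat X[a]$ to show the dependence on $a$. Using every drug $y$ times is equivalent to lowering $a$ by $(\theta+\psi)y$, so for fixed $y$ and large $a$,
\begin{equation}
\ell_y:=\ell(y,\dots,y)=y+\hat X[a-(\theta+\psi)y]. \label{eq:shift}
\end{equation}
By Lemma~\ref{lem:facts}(b)--(d), every reserve quote is at most $\gamma\hat X$ and at least $P(1,\dots,1,0)>\gamma(\ell_1-1)$. Thus every such quote is $\gamma\hat X+O(1)$. Summing the margins over rounds $X_j,\dots,\hat X-1$ gives incumbent $j$'s profit.

For part 3, \eqref{eq:shift} gives $\ell_y=\hat X-\theta\phi y/\Lambda+O(1)$, with an error bound independent of $y$ as long as $a-(\theta+\phi)y$ is large. Hence $\ell_{y_0+1}<\ell_{y_0}$ for some $y_0$ that is bounded independently of $a$. Consider a state $x=(x_I,y_0)$ with $y_0<x_I\le\ell_{y_0+1}$. By Lemma~\ref{lem:facts}(a), it is a reserve state with $\ell(x')=\ell_{y_0+1}<\ell_{y_0}=\ell(x)$. The incumbent's margin in round $\ell(x)-1$ is strictly positive, whereas the corresponding term of the bound \eqref{eq:upper} is zero. The comparison in Step 2 is therefore strict, which means that $b_I(x)>b_E(x)$. By the proof of Lemma~\ref{lem:duo}, the incumbent sells at $x$ in every equilibrium. So if $X>y_0$, the entrant's use cannot exceed $y_0$ until the incumbent's exceeds $\ell_{y_0+1}=\hat X+O(1)$.
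\end{proof}

For two drugs, $\Lambda=\theta^2+\theta\phi+\phi^2$ and the limiting effectiveness ratio is $(\phi/\theta)^2$. If cross-resistance is half of own-resistance, the new drug waits until its net effectiveness is four times that of the old one. By then the incumbent has sold six sevenths of the courses for which its drug could ever be viable. When $X$ is small relative to $a$, the ratio of the incumbent's post-entry profit to the entrant's tends to $(\theta+\phi)^2/\Lambda$, which lies between $1$ and $4/3$. The worse drug earns more.

\subsection{Incumbent's Optimal Strategy}

We return to the duopoly with general resistance. The incumbent can now earn a profit after entry, so it might conserve in order to compete better, even though it cannot deter in this way. The next theorem rules this out.

\begin{theorem}\label{thm:output}
Let Assumptions~\ref{as:res} and~\ref{as:dem} hold with $\delta=1$. Let the entry cost be known, or be privately drawn by the entrant from any distribution. For every $\Pi_1$, every optimal pre-entry output satisfies $X^*\ge X_M^*$.
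\end{theorem}

\begin{proof}
Let $L(X)=\pi^M(X)-\pi_I^*(X)$ be the incumbent's loss from entry. It is zero if the incumbent's drug is not viable at $(X,0)$. If the drug is viable, then $\pi^M(X)-\pi^M(X+1)=e_I(X,0)$, and \eqref{eq:V} gives
\[
L(X)-L(X+1)=s(X,0)\ge0.
\]
So $L$ is nonnegative and nonincreasing. The incumbent maximizes
\[
\Pi^M(X)-\Pr\bigl(R<\pi_E^*(X)\bigr)L(X).
\]
By Theorem~\ref{thm:wait}, the subtracted term is nonincreasing in $X$. Every $X<X_M^*$ is therefore strictly worse than $X_M^*$.
\end{proof}

\subsection{Equilibrium Characterization}

Let $\delta=1$ and let $R$ be known. By Theorem~\ref{thm:wait}, the deterring outputs, if there are any, are those at or above a threshold $X_H(R)$. Let $\Pi_D^*(R)$ be the maximum of $\Pi^M$ over these outputs, or $-\infty$ if there are none. Let $\Pi_A^*$ be the maximum of $\Pi_1+\pi_I^*$ over all outputs.

\begin{proposition}\label{prop:eq}
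Let $R_B=\pi_E^*(X_M^*)$, and let $R_D$ be the least $R\ge0$ with $\Pi_D^*(R)\ge\Pi_A^*$. Then $R_D\le R_B$, and:
\begin{enumerate}
\item If $R\ge R_B$, entry is blockaded and $X_M^*$ is optimal.
\item If $R_D\le R<R_B$, deterrence is optimal and requires $X^*\ge X_H(R)>X_M^*$. In the linear model it also requires $X^*>\hat X$.
\item If $R<R_D$, entry is accommodated and $X^*\ge X_M^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $L\ge0$, the incumbent's maximal profit is $\max\{\Pi_D^*(R),\Pi_A^*\}$. The function $\Pi_D^*$ is a nondecreasing, right-continuous step function, and $\Pi_D^*(R_B)=\max\Pi^M\ge\Pi_A^*$. This gives the three ranges. If $R<R_B$, then $X_M^*$ does not deter. By \eqref{eq:iron}, neither does any $X\le\hat X$ in the linear model. The bound in part 3 is Theorem~\ref{thm:output}.
\end{proof}

Table~\ref{tab:ex} shows that all three cases occur. Entry is blockaded at $X=2$ if $R\ge22$. If $21\le R<22$, the incumbent deters by quadrupling its output to $X=8$. If $R<21$, it accommodates at $X=7$. At $R=2$, the row for $g$ suggests that a cut to $X=1$ would keep the entrant out. In fact the entrant would come in, wait for six more sales of the old drug, and earn $22$.

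\begin{table}[H]
\centering
\small
\begin{tabular}{lrrrrrrrrrrr}
\toprule
$X$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10\\
\midrule
$g$ & 0 & 1 & 3 & 6 & 10 & 15 & 20 & 22 & 21 & 17 & 10\\
$\pi_E^*$ & 22 & 22 & 22 & 22 & 22 & 22 & 22 & 22 & 21 & 17 & 10\\
$\pi_I^*$ & 22 & 21 & 15 & 10 & 6 & 3 & 1 & 0 & 0 & 0 & 0\\
$\Pi^M$ & 190 & 193 & 194 & 193 & 190 & 185 & 178 & 169 & 158 & 145 & 130\\
$\Pi_1+\pi_I^*$ & 22 & 61 & 89 & 112 & 130 & 143 & 151 & 154 & 152 & 144 & 130\\
\bottomrule
\end{tabular}
\caption{Profits for $a=37$, $\theta=4$, $\phi=3$, $\delta=1$ and $\Pi_1(X)=(43-3X)X$.}
\label{tab:ex}
\end{table}

\section{Conclusions}

In MV's model the incumbent controls the effectiveness gap, and it deters entry by keeping the gap small. When sales continue after entry and waiting is free, the entrant can let the gap grow. It cannot restore effectiveness lost to cross-resistance, so the only deterrent left is to damage the new drug before it arrives. The conservation that MV find thus depends on waiting being impossible or costly for the entrant.

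This matters for policies that lower development costs. In MV's model a partial subsidy never brings the new drug to market, and can only restrict the use of the old one. Here a subsidy induces entry once it takes the cost below $R_D$, and no subsidy pushes pre-entry output below the monopoly level. The linear model also shows that a superior antibiotic may go unsold for a long time by its owner's choice, with no stewardship rule in place.

The results have limits. Firms can change prices after every patient, patents do not expire, and resistance does not decay. With discounting we prove only the bound in Theorem~\ref{thm:wait}, for identical patients, and it leaves room for conservation when waiting is expensive. With three or more drugs we construct one equilibrium and do not claim uniqueness. Cross-sensitivity remains open: each firm may then want the other to sell first, and the proof that the market does not stall no longer applies.

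\end{document}
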